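\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\osc}{osc}

\title{A completeness criterion for Kolmogorov--Arnold networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Which families of edge functions make deep Kolmogorov--Arnold networks
universal? We study this question for families that are only required to
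contain the zero function and the identity, so that no weights, biases or
signs are available in advance. Under a weak regularity condition, satisfied
by every family of locally Lipschitz functions, we prove that there are exactly
four obstructions to universality. If the family contains $-t$, they reduce to
three explicit ones: all members are affine, all members preserve a common set
$a\Z$, or all members induce maps of a common circle $\R/a\Z$. In particular,
the single function $(1-t)e^{-t}$ is universal, whereas $t^2-1/2$ is universal
on a cube exactly when its side is shorter than $4$. We also give a criterion
with no regularity condition, in terms of one test function. Finally, we show
that every finite universal family of piecewise smooth functions, unless all
its slopes are integers, approximates the H\"older ball of order $s$ on
$[0,1]^n$ within $\varepsilon$ with the optimal number
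$\Theta(\varepsilon^{-n/s}/\log(1/\varepsilon))$ of operations.
\end{abstract}

\section{Introduction}

A Kolmogorov--Arnold network (KAN) \cite{Liu2024} carries a function of one
variable on each edge, and each node adds up what it receives. The model is
named after the superposition theorem \cite{Kolmogorov1957}, by which any
$f\in C([0,1]^n)$ can be written as
\[
f(x_1,\dots,x_n)=\sum_{k=1}^{2n+1}\Phi_k\Bigl(\sum_{j=1}^n\psi_{kj}(x_j)\Bigr).
\]
There the functions $\Phi_k$ are chosen freely for each $f$. In a network the
edge functions come from a family fixed beforehand, and the first question is
which families are rich enough.

\begin{definition}
A \emph{dictionary} is any set $\E\subset C(\R)$ containing the functions $0$
and $t$. A \emph{network over $\E$} is a function $F:\R^n\to\R$ of the form
\[
h^{(0)}_j=x_j,\qquad
h^{(\ell)}_k=\sum_{j=1}^{n_{\ell-1}}\psi^{(\ell)}_{kj}\bigl(h^{(\ell-1)}_j\bigr)
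\quad(1\le\ell\le L),\qquad
F=\sum_{k=1}^{n_L}\phi_k\bigl(h^{(L)}_k\bigr),
\]
where $n_0=n$, the depth and the other widths are arbitrary, and all
$\psi^{(\ell)}_{kj}$ and $\phi_k$ belong to $\E$. The dictionary is
\emph{universal} if these networks are dense in $C(K)$ for every $n$ and every
compact $K\subset\R^n$.
\end{definition}

The function $0$ stands for a missing edge and the function $t$ for a plain
wire. They allow us to run networks side by side and to equalize their depths.
Hence the networks over $\E$ form the smallest class that contains the
coordinate functions and is closed under addition and under
$u\mapsto\phi\circ u$, $\phi\in\E$. Neither subtraction nor multiplication by
real numbers is built into the model.

When all real weights and biases are allowed, universality is well understood.
A continuous activation must be nonpolynomial for shallow perceptrons
\cite{Leshno1993}, while non-affinity is the decisive condition for deep models
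\cite{KidgerLyons2020,Kratsios2026}. For KANs, Ismailov \cite{Ismailov2026a}
proved that the affine functions together with one continuous $\sigma$ are
universal precisely when $\sigma$ is non-affine. He also showed that finitely
many affine functions are enough, for instance $0,1,t,-t,t/2$ when $\sigma$ is
nonpolynomial. In \cite{Ismailov2026b} he proved that any continuous non-affine
function and $1-t/2$ generate a dense class under addition and composition, and
he constructed a single generator, whose third iterate is $1-t/2$. Perceptrons
with one-bit or ternary weights have been studied for particular activations
\cite{GunturkLi2021,Beknazaryan2022} and, on finite domains, in fixed-point
arithmetic \cite{Park2024}.

The proofs in \cite{Ismailov2026a,Ismailov2026b} start from a dense set of
affine maps that the dictionary produces exactly. They do not apply to
dictionaries such as $\{0,1,t,-t,\tanh t\}$ or $\{0,t,t^2-1/2\}$. Our aim is to
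treat general dictionaries by listing everything that can go wrong, as the
completeness theorems of Post and Rosenberg do for operations on a finite set
(see \cite{Szendrei2024}).

Our main result (Theorem~\ref{thm:main}) gives such a list for all \emph{tame}
dictionaries. Tameness is a weak local condition (Definition~\ref{def:tame}),
which holds for every dictionary of locally Lipschitz functions, finite or not.
A tame dictionary fails to be universal exactly when one of the following
occurs: all its members are affine; they preserve a proper closed additive
monoid of values; they preserve a proper nonzero closed additive monoid of
increments; or networks that are nonconstant on $[0,1]$ cannot tend to zero.
None of the four obstructions can be omitted. If $-t\in\E$, the last one
disappears and the criterion can be read off from the members of $\E$
(Theorem~\ref{thm:signed}). In particular, among activations that are monotone
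or Lipschitz on some interval, we determine all those that are universal with
weights and biases in $\{0,\pm1\}$ and skip connections
(Corollary~\ref{cor:ternary}).

The main step is to create subtraction and division where the dictionary offers
neither. We obtain both by iterative refinement: the network repeatedly
computes the residual of the equation $f+y=0$ or $f+2y=0$, which takes only
additions, and corrects $y$ by a crude function of this residual. This also
gives a criterion for all continuous dictionaries (Theorem~\ref{thm:test}).

For piecewise smooth dictionaries with a non-integer slope, the refinement can
be made to converge geometrically. We deduce that every finite universal
dictionary of this kind attains the best possible approximation rate on
H\"older classes (Theorem~\ref{thm:rate}). Estimates of this type for
particular bases of continuous functions go back to Gashkov
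\cite{Gashkov1986,Gashkov1988}.

\section{A universality criterion based on one test function}

In this section $\E$ is an arbitrary dictionary. For a nonempty compact
$K\subset\R^n$, let $\A(K)$ be the closure of the networks in $C(K)$. It is
closed under addition and under composition with members of $\E$. Put
\[
V(K)=\{f\in C(K):\ \lambda f\in\A(K)\text{ for all }\lambda\in\R\}.
\]
This is a closed linear subspace of $C(K)$ contained in $\A(K)$. We write
$\osc f=\max f-\min f$, with a subscript when the domain needs to be shown.

By a \emph{monoid} we mean a closed set $S\subset\R$ with $0\in S$ and
$S+S\subset S$. We use two elementary facts.
\begin{itemize}
\item[(M1)] A monoid with elements of both signs is a group, and so equals $\R$
or $a\Z$ for some $a>0$.
\item[(M2)] A monoid in which $0$ is not isolated is $[0,\infty)$,
$(-\infty,0]$ or $\R$.
\end{itemize}
For (M1), let $p,-q\in S$ with $p,q>0$. By Dirichlet's theorem, $|ip-jq|$ can
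be made arbitrarily small with positive integers $i,j$. Then $(i-1)p-jq$
approaches $-p$, and $ip-(j-1)q$ approaches $q$. For (M2), the multiples of
small elements are dense in one of the two half-lines, and (M1) does the rest.

Our first two conditions are the following.
\begin{itemize}
\item[(U1)] Some member of $\E$ is non-affine.
\item[(U2)] No monoid $S\ne\R$ satisfies $\phi(S)\subset S$ for all
$\phi\in\E$.
\end{itemize}

\begin{lemma}\label{lem:constants}
A universal dictionary satisfies \textup{(U1)} and \textup{(U2)}. If
\textup{(U2)} holds, then the values of constant networks are dense in $\R$.
In that case $V(K)$ contains all constants.
\end{lemma}

\begin{proof}
If (U1) fails, all networks are affine. If a monoid $S$ violates (U2), then
$F(0)\in S$ for every network $F$. Neither is compatible with universality.
Next, each number $F(0)$ is the value of a constant network, obtained by
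applying the zero function to the inputs. The closure of these numbers is a
monoid preserved by all members of $\E$. Under (U2) it must be $\R$.
\end{proof}

We say that a continuous function $g$ \emph{operates} on an open interval $J$
if $g\circ e\in\A(K)$ for every $K$ and every $e\in\A(K)$ with $e(K)\subset J$.
Networks in one variable operate on $\R$. Sums and compositions of operating
functions operate on intervals where they are defined. Under (U2), constants
and translates of operating functions operate as well.

\begin{lemma}\label{lem:feedback}
Assume \textup{(U2)} and let $0<r_0\le\infty$. Suppose that for every
$r\in(0,r_0)$ some function $g$ operating on a neighborhood of $[0,r]$
satisfies
\begin{equation}\label{eq:shrink}
\osc_{[0,r]}\bigl(t+2g(t)\bigr)<r.
\end{equation}
Then every $f\in\A(K)$ with $\osc f<r_0$ belongs to $V(K)$.
\end{lemma}

\begin{proof}
Let
\[
r=\inf\{\osc(f+2y):\ y\in\A(K)\}.
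\]
Taking $y=0$ gives $r<r_0$. Suppose that $r>0$, and take $g$ as in
\eqref{eq:shrink}. For a small $\delta>0$, the function $g$ operates on a
neighborhood of $[0,r+\delta]$, and the oscillation of $t+2g(t)$ on
$[0,r+\delta]$ is still less than $r$. Since constants may be added to $y$, we
can choose $y\in\A(K)$ so that $e=f+2y$ takes values in $[0,r+\delta]$. Then
$y+g(e)\in\A(K)$, and
\[
f+2\bigl(y+g(e)\bigr)=e+2g(e)
\]
has oscillation less than $r$. This contradicts the definition of $r$.

Thus $r=0$. Adjusting constants once more, we get $-f/2\in\A(K)$. The same
argument applies to $-f/2$, and by induction $(-1/2)^kf\in\A(K)$ for all $k$.
The numbers $m(-1/2)^k$ with $m,k\ge1$ are dense in $\R$, so $f\in V(K)$.
\end{proof}

The next lemma is a local form of a theorem of de Leeuw and Katznelson
\cite{deLeeuwKatznelson1963} on functions that operate on linear spaces. The
smoothing argument is the standard one.

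\begin{lemma}\label{lem:algebra}
Assume \textup{(U1)} and \textup{(U2)}. Suppose that, for some $r_0>0$, every
$f\in\A(K)$ with $\osc f<r_0$ belongs to $V(K)$. Then $V(K)$ is a closed
subalgebra of $C(K)$ containing the constants.
\end{lemma}

\begin{proof}
Let $\sigma\in\E$ be non-affine. Its second distributional derivative is not
zero, so there is a $\varphi\in C_c^\infty(\R)$ for which the smooth function
\[
\tau(t)=\int\sigma(t+b)\varphi(b)\,db
\]
has $\tau''(0)\ne0$. Let $f\in V(K)$. If $|h|$ is small, then for every $b$ in
the support of $\varphi$ the function $\sigma(hf+b)\in\A(K)$ has oscillation
less than $r_0$, and hence lies in $V(K)$. Passing to the limit in Riemann sums
gives $\tau(hf)\in V(K)$. As $h\to0$,
\[
\frac{\tau(hf)+\tau(-hf)-2\tau(0)}{h^2}\longrightarrow\tau''(0)f^2
\]
uniformly on $K$. So $V(K)$ is closed under squaring and, by polarization,
under multiplication.
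\end{proof}

\begin{theorem}\label{thm:test}
A dictionary is universal if and only if it satisfies \textup{(U1)} and
\textup{(U2)} and, for every $r>0$, some network $g$ in one variable satisfies
\begin{equation}\label{eq:test}
\max_{0\le t\le r}\Bigl|g(t)+\frac t2\Bigr|<\frac r4.
\end{equation}
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:constants} and the definition of
universality. Conversely, \eqref{eq:test} implies \eqref{eq:shrink}, so
Lemma~\ref{lem:feedback} with $r_0=\infty$ gives $\A(K)=V(K)$. By
Lemma~\ref{lem:algebra}, this is a closed algebra containing the constants and
the coordinate functions. By the Stone--Weierstrass theorem it equals $C(K)$.
\end{proof}

The number $r/4$ is the error of the best constant approximation to $-t/2$ on
$[0,r]$. Thus, under (U1) and (U2), it is enough to beat the constants on this
one function, by however small a margin, on each interval. The theorem applies
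at once to $\{0,1,t,-t,t/2,\sigma\}$ and $\{0,t,1-t/2,\sigma\}$ with $\sigma$
non-affine, which are the dictionaries of \cite{Ismailov2026a,Ismailov2026b}.

\section{Universality on a given compact set}

We now show that a little regularity provides \eqref{eq:shrink} for all small
$r$. Derivatives are always understood to be finite, and intervals to be
nondegenerate.

\begin{definition}\label{def:tame}
A dictionary is \emph{tame} if both of the following hold.
\begin{itemize}
\item[(T1)] Either all members are nondecreasing, or some member has a negative
derivative at some point.
\item[(T2)] Either all members are affine, or some member has a non-integer
derivative at some point, or some non-affine member is monotone or Lipschitz on
some interval.
\end{itemize}
\end{definition}

Every dictionary of locally Lipschitz functions is tame. So is every dictionary
containing $1-t/2$, or containing both $-t$ and $t/2$. If $-t\in\E$, it
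suffices that one non-affine member be monotone or Lipschitz on one interval.

\begin{theorem}\label{thm:local}
Let $\E$ be a tame dictionary that satisfies \textup{(U1)} and \textup{(U2)}
and whose members are not all nondecreasing. Then there is an $r_0>0$ with the
following property. For every compact $K\subset\R^n$, the space $V(K)$ is a
closed algebra containing all $f\in\A(K)$ with $\osc f<r_0$. In particular, the
networks are dense in $C(K)$ if and only if these functions $f$ separate the
points of $K$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the set of functions $g$ with $g(0)=0$ that operate on some
neighborhood of $0$. It is closed under sums and compositions, and it contains
$\phi(c+t)-\phi(c)$ for all $\phi\in\E$ and $c\in\R$. If $g\in\Gamma$ and $|c|$
is small, then $g(c+t)-g(c)$ also belongs to $\Gamma$.

\medskip
\emph{Step 1: the function $-t$ belongs to $\Gamma$.}
By (T1), $\phi'(c)<0$ for some $\phi\in\E$ and $c\in\R$. For a suitable integer
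$m\ge0$, the function $g(t)=\phi(c+t)-\phi(c)+mt$ satisfies $-1\le g'(0)<0$. It
operates on $\R$, and there are $q<1$ and $\delta>0$ such that
\[
|t+g(t)|\le q|t|\qquad(|t|<\delta).
\]
Given $e_0\in\A(K)$ with values in $(-\delta,\delta)$, put
$e_{k+1}=e_k+g(e_k)$. Then $e_k\in\A(K)$ and $e_k\to0$ uniformly. Therefore
\[
g(e_0)+\dots+g(e_{k-1})=e_k-e_0\longrightarrow-e_0,
\]
and $-e_0\in\A(K)$. Hence $-t\in\Gamma$. It follows that $\Gamma$ contains
$-g(t)$ and $g(-t)$ whenever it contains $g$.

\medskip
\emph{Step 2: some $g\in\Gamma$ is of one of the following two types.}
\begin{itemize}
\item[(I)] $0<g(t)\le t/2$ for all small $t>0$.
\item[(II)] Near $0$, the function $g$ is nonnegative and vanishes for $t\le0$,
but it does not vanish identically on any neighborhood of $0$.
\end{itemize}

Suppose first that some member has a non-integer derivative at some point.
Subtracting an integer multiple of $t$, we find $g\in\Gamma$ with $0<g'(0)<1$.
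An iterate of $g$ has derivative in $(0,1/2)$ at $0$ and is of type (I).

Suppose now that all derivatives of all members are integers wherever they
exist. By (U1) and (T2), there are a non-affine $\sigma\in\E$, a sign and an
integer $m$ such that $\psi(t)=\pm\sigma(t)+mt$ is nondecreasing on an open
interval $J$. By Lebesgue's theorem, $\psi'$ exists almost everywhere in $J$.
Its values there are nonnegative integers. Let $m_0$ be the least of them. For
$u<v$ in $J$,
\[
\psi(v)-\psi(u)\ge\int_u^v\psi'(t)\,dt\ge m_0(v-u).
\]
After replacing $m$ by $m-m_0$, the function $\psi$ is therefore still
nondecreasing on $J$, and $\psi'(c)=0$ for some $c\in J$. If $\psi$ is strictly
increasing on $J$, then $\psi(c+t)-\psi(c)$ is of type (I).

Otherwise $\psi$ is constant on an interval. It is not constant on $\R$,
because $\sigma$ is non-affine. So a maximal interval of constancy has a finite
endpoint $d$. For one choice of sign, the function
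\[
h(t)=\psi(d\pm t)-\psi(d)
\]
belongs to $\Gamma$, vanishes for small $t\le0$, and does not vanish
identically on any neighborhood of $0$. If $h\ge0$ or $h\le0$ near $0$, then
$h$ or $-h$ is of type (II).

In the remaining case, $h$ takes both signs on every interval $(0,\eta)$.
Choose a small $\eta>0$ with $h(\eta)=0$, and let $w$ be the leftmost point at
which $h$ attains its maximum over $[0,\eta]$. This maximum is positive, so
$0<w<\eta$. The function $\rho(t)=h(w)-h(w+t)$ belongs to $\Gamma$, is
nonnegative near $0$, and is positive for small $t<0$. Since $h$ takes negative
values arbitrarily close to $0$, the composition $\rho\circ h$ is of type (II).

\medskip
\emph{Step 3: conclusion.}
Take $g$ from Step 2. Choose $r_0>0$ so that $-g$ operates on $(-r_0,r_0)$ and
the relations in (I) or (II) hold there. Let $0<r<r_0$. In case (I), put
$\gamma=g$. In case (II), choose $\eta\in(0,r/2)$ with $g(\eta)>0$ and
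$g\le r/4$ on $[0,\eta]$, and put $\gamma(t)=g(t-r+\eta)$. In both cases
$-\gamma$ operates on a neighborhood of $[0,r]$, and
\[
0\le\gamma(t)\le t/2\quad(0\le t\le r),\qquad\gamma(r)>0.
\]
Hence $t-2\gamma(t)$ maps $[0,r]$ onto a compact subset of $[0,r)$, so
$-\gamma$ satisfies \eqref{eq:shrink}. Lemmas~\ref{lem:feedback}
and~\ref{lem:algebra} give the assertion about $V(K)$. If the functions of
oscillation less than $r_0$ separate points, then $V(K)=C(K)$ by the
Stone--Weierstrass theorem. The converse is obvious.
\end{proof}

\section{Universality with a general family of edge functions}

It remains to decide when networks of small oscillation separate points. This
takes two more conditions.
\begin{itemize}
\item[(U3)] No monoid $S$ other than $\{0\}$ and $\R$ satisfies
\begin{equation}\label{eq:increments}
\phi(t+s)-\phi(t)\in S\qquad\text{for all }\phi\in\E,\ t\in\R,\ s\in S.
\end{equation}
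\item[(U4)] There are networks $g_1,g_2,\dots$ in one variable, none of them
constant on $[0,1]$, that tend to $0$ uniformly on compact subsets of $\R$.
\end{itemize}
For $S=[0,\infty)$ or $S=(-\infty,0]$, relation \eqref{eq:increments} says that
all members are nondecreasing. For $S=a\Z$ it says that they all induce maps of
the circle $\R/a\Z$. In (U4) we may equally well allow each $g_k$ to be a
locally uniform limit of networks, since being nonconstant on $[0,1]$ is an
open condition.

\begin{theorem}\label{thm:main}
A tame dictionary is universal if and only if it satisfies \textup{(U1)},
\textup{(U2)}, \textup{(U3)} and \textup{(U4)}.
\end{theorem}

\begin{proof}
We first prove sufficiency. By (U3), the members are not all nondecreasing, so
Theorem~\ref{thm:local} applies. Let $x\ne y$ be points of a compact set $K$.
We must separate them by an element of $\A(K)$ of oscillation less than $r_0$.

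Consider the set
\[
D=\{u(x)-u(y):\ u\in\A(K)\}.
\]
Its closure is a monoid, and it is not $\{0\}$ because $\A(K)$ contains the
coordinate functions. If $s=u(x)-u(y)\in D$, then the function
$\phi(u-u(y)+t)$ shows that $\phi(t+s)-\phi(t)\in D$ for all $\phi\in\E$ and
$t\in\R$. By continuity, the closure of $D$ satisfies \eqref{eq:increments}.
Hence $D$ is dense in $\R$ by (U3).

Let $\sigma\in\E$ be non-affine. The numbers $s$ for which
$\sigma(t+s)-\sigma(t)$ does not depend on $t$ form a closed set. This set is
not $\R$, since otherwise $\sigma-\sigma(0)$ would be continuous and additive.
Choose $s=u(x)-u(y)\in D$ outside it, and put
\[
u_b=\sigma\bigl(u-u(y)+b\bigr)-\sigma(b)\in\A(K).
\]
Then $u_b(y)=0$ and $u_b(x)=\sigma(b+s)-\sigma(b)$. As $b$ runs through a
suitable compact interval $B$, the numbers $u_b(x)$ fill an interval
$[\alpha,\beta]$ with $\alpha<\beta$.

The functions $u_b+t$, where $b\in B$ and $-\alpha\le t\le1-\alpha$, are
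uniformly bounded on $K$. By (U4), we can fix $k$ so large that all the
functions $g_k(u_b+t)\in\A(K)$ have oscillation less than $r_0$. Suppose that
none of them separates $x$ and $y$. Then
\[
g_k(t+d)=g_k(t)\qquad(\alpha\le d\le\beta,\quad-\alpha\le t\le1-\alpha).
\]
So $g_k$ is constant on every interval of length $\beta-\alpha$ whose left
endpoint lies in $[0,1]$. It is then constant on $[0,1]$, contrary to (U4).
This proves sufficiency.

\medskip

Now let $\E$ be universal. Lemma~\ref{lem:constants} gives (U1) and (U2). For a
fixed monoid $S$, the property in \eqref{eq:increments} passes to sums,
compositions and pointwise limits. If the members of $\E$ have it, then so do
all continuous functions, which forces $S=\{0\}$ or $S=\R$. This is (U3). For
(U4), take $g_k$ within $1/(3k^2)$ of $t/k^2$ on $[-k,k]$.
\end{proof}

Unlike the other conditions, (U4) concerns networks rather than members of
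$\E$. It is often automatic. One such case is treated in the next section, and
another is the following.

\begin{corollary}\label{cor:limit}
Let $\E$ be tame. Suppose that some $\sigma\in\E$ has a finite limit at
$+\infty$ and is not constant on any half-line $[c,\infty)$. Then $\E$ is
universal if and only if it satisfies \textup{(U2)} and its members are not all
nondecreasing.
\end{corollary}

\begin{proof}
Necessity is contained in Theorem~\ref{thm:main}. For sufficiency, note that
$\sigma$ is non-affine. Choose $c_k\to\infty$ so that $\sigma$ is nonconstant
on $[c_k,c_k+1]$. The functions $\sigma(t+c_k)-\sigma(+\infty)$ give (U4).

Let a monoid $S$ satisfy \eqref{eq:increments} and contain some $s\ne0$. The
numbers $\sigma(t+s)-\sigma(t)\in S$ tend to $0$ as $t\to+\infty$. They do not
vanish for all large $t$, since an eventually periodic function with a limit is
eventually constant. By (M2), $S$ is a half-line or $\R$. A half-line is
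excluded because the members are not all nondecreasing. Thus (U3) holds.
\end{proof}

For example, let $\sigma$ be locally Lipschitz, with $\sigma(0)>0$,
$\sigma(t)<0$ for large $t$, and $\sigma(+\infty)=0$. A monoid preserved by
$\sigma$ contains $\sigma(0)>0$ and the numbers $\sigma(m\sigma(0))$,
$m=1,2,\dots$, which tend to $0$ from below. By (M2) it is $\R$. Hence
$\{0,t,\sigma\}$ is universal. This covers $\sigma(t)=(1-t)e^{-t}$, and also
$\sigma(t)=\operatorname{SiLU}(1-t)$, where
$\operatorname{SiLU}(t)=t/(1+e^{-t})$ is the base function used in
\cite{Liu2024}.

The next example shows that (U4) is a real restriction. The threshold in it is
the one familiar from approximation by polynomials with integer coefficients
(see \cite{Ferguson1980}), and the negative half of the proof is the classical
argument from that subject.

\begin{proposition}\label{prop:four}
The dictionary $\{0,t,t^2-1/2\}$ satisfies \textup{(U1)}--\textup{(U3)}. Its
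networks are dense in $C([a,b]^n)$ if and only if $b-a<4$.
\end{proposition}

\begin{proof}
Write $\sigma(t)=t^2-1/2$. A monoid preserved by $\sigma$ contains $-1/2$, $-1$
and $\sigma(-1)=1/2$. If it were not $\R$, it would be $c\Z$ with $0<c\le1/2$,
by (M1). It would then contain $\sigma(c)+1/2=c^2\in(0,c)$, which is
impossible. So (U2) holds. Condition (U3) holds because $\sigma(t+s)-\sigma(t)$
takes every real value when $s\ne0$, and (U1) is clear.

Let $K=[a,b]^n$ with $r=b-a<4$, and fix $\theta\in(r/4,1)$. Suppose that
$u\in\A(K)$ separates two points $x,y$ and has oscillation $d\le r$. Since
$d^2/4<\theta d$, the function $(u-c)^2\in\A(K)$ has oscillation at most
$\theta d$ for all $c$ near the midpoint of the range of $u$. It separates $x$
and $y$ unless $c=(u(x)+u(y))/2$. Starting from a coordinate function and
repeating this step, we separate $x$ and $y$ by functions of arbitrarily small
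oscillation. Density follows from Theorem~\ref{thm:local}.

Let $r\ge4$. With $x_2,\dots,x_n$ fixed, every network is a polynomial in $x_1$
that is either constant or has a positive integer as its leading coefficient.
Indeed, this property survives addition and composition with $\sigma$. By
Chebyshev's theorem, a monic polynomial of degree $m\ge1$ has uniform norm at
least $2(r/4)^m\ge2$ on $[a,b]$. This remains true after subtracting any
constant. Hence the oscillation of a network in the variable $x_1$ is either
$0$ or at least $4$, and the networks are not dense.
\end{proof}

\section{Universality with sign changes}

When subtraction is available, the criterion involves only the members of the
dictionary.

\begin{theorem}\label{thm:signed}
Let $\E$ be a tame dictionary containing $-t$. Then $\E$ is universal if and
only if none of the following holds:
\begin{itemize}
\item[(a)] all members of $\E$ are affine;
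\item[(b)] for some $a\ge0$, we have $\phi(a\Z)\subset a\Z$ for all
$\phi\in\E$;
\item[(c)] for some $a>0$, we have $\phi(t+a)-\phi(t)\in a\Z$ for all
$\phi\in\E$ and $t\in\R$.
\end{itemize}
If \textup{(c)} holds but \textup{(a)} and \textup{(b)} do not, then there is a
least $a$ in \textup{(c)}. For this $a$, a function $F\in C(\R^n)$ can be
approximated by networks on every compact set if and only if
\begin{equation}\label{eq:torus}
F(x+am)-F(x)\in a\Z\qquad\text{for all }x\in\R^n,\ m\in\Z^n.
\end{equation}
\end{theorem}

\begin{proof}
Since $-t\in\E$, a monoid that violates (U2) or (U3) is symmetric, and so has
the form $a\Z$. Hence (a), (b) and (c) are the negations of (U1), (U2) and
(U3). By Theorem~\ref{thm:main}, it suffices to derive (U4) from (U1) and (U2).

Choose $\sigma\in\E$ and an interval $[c,c+1]$ on which $\sigma$ is not affine.
The functions
\[
g_k(t)=\sigma(t+c+1/k)-\sigma(t+c)
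\]
are locally uniform limits of networks, and they tend to $0$ locally uniformly.
If $g_k$ is constant on $[0,1]$, then $\sigma$ agrees with its chord over
$[c,c+1]$ at the points $c+j/k$, $0\le j\le k$. By continuity, this can happen
for only finitely many $k$. Thus (U4) holds.

\medskip

Now assume that only (c) holds. Let $P$ be the set of $p\in\R$ such that
$\phi(t+p)-\phi(t)$ is independent of $t$ for each $\phi\in\E$. This is a
closed subgroup of $\R$. It is proper because (a) fails, and by continuity it
contains every $a$ admissible in (c). So $P=a_0\Z$ with $a_0>0$. If $a=ka_0$ is
admissible, then
\[
\phi(t+a_0)-\phi(t)=\frac{\phi(t+a)-\phi(t)}{k}\in a_0\Z.
\]
Thus $a_0$ is the least admissible number, and we take $a=a_0$.

Property \eqref{eq:torus} holds for the coordinate functions. It is preserved
by sums, by composition with members of $\E$ and by pointwise limits. It is
therefore necessary.

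Conversely, a continuous $F$ satisfying \eqref{eq:torus} is the sum of a linear
form with integer coefficients, which is a network, and an $a\Z^n$-periodic
function $F_0$. Fix $K$. By Theorem~\ref{thm:local}, the algebra $V(K)$
contains every function
\[
x\mapsto\phi(x_j+b)-\phi(x_j),\qquad\phi\in\E,\quad b\in\R,\quad1\le j\le n,
\]
since such a function is a telescoping sum of elements of $\A(K)$ of small
norm. If $V(K)$ does not separate $x$ and $y$, then
$\phi(x_j+b)-\phi(y_j+b)$ is independent of $b$ for all $\phi$ and $j$. This
means that $x-y\in a\Z^n$, and so $F_0(x)=F_0(y)$. By the Stone--Weierstrass
theorem, a closed subalgebra of $C(K)$ with constants contains each continuous
function that agrees at all pairs of points not separated by the subalgebra.
Hence $F_0\in V(K)$.
\end{proof}

The dictionary $\{0,1,t,-t,\sigma\}$ describes networks with activation
$\sigma$, skip connections, and all weights and biases in $\{0,\pm1\}$, with no
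scaling factors. For this dictionary the theorem reads as follows.

\begin{corollary}\label{cor:ternary}
Let $\sigma\in C(\R)$ be monotone or Lipschitz on some interval. Then
$\{0,1,t,-t,\sigma\}$ is universal if and only if $\sigma$ is non-affine, maps
none of the sets $q^{-1}\Z$, $q=1,2,\dots$, into itself, and is not the sum of
a periodic function and an integer multiple of $t$.
\end{corollary}

The three conditions hold whenever $\sigma$ has a finite limit at $-\infty$
and differs from this limit for all large negative $t$. Thus $\tanh$, the
logistic function, softplus, SiLU and GELU are universal with ternary weights.
The functions $t_+=\max(t,0)$ and $t^2$ are not, since they preserve $\Z$. For
$\sigma(t)=\sin t$, the approximable functions are exactly those that satisfy
\eqref{eq:torus} with $a=2\pi$.

\medskip

\textbf{Remark.} The four conditions of Theorem~\ref{thm:main} are independent.
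Each of the dictionaries
\[
\{0,t,1-t/2\},\quad\{0,t,-t/2,t^2\},\quad\{0,1,t,-t,\sin t\},\quad
\{0,t,t^2-1/2\}
\]
violates exactly one of them, namely (U1), (U2), (U3) and (U4) in this order.

\section{Approximation rates with finite families of edge functions}

We finally ask whether some universal dictionaries are much more efficient than
others. A \emph{program} over a set of functions is a finite list of steps.
Each step either adds two earlier values or applies one of the functions to an
earlier value, the inputs being available from the start. The \emph{size} of a
network is the least length of a program over $\E$ that computes it. Thus we
count additions and evaluations, and carrying a value to a later layer is free.

A continuous function is \emph{piecewise smooth} if every compact interval is a
finite union of closed intervals on each of which the function is $C^3$. Such
functions are locally Lipschitz.

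Let $s=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. Let $B^s$ be
the set of functions on $[0,1]^n$ whose partial derivatives of order at most
$k$ are bounded by $1$, and whose derivatives of order $k$ are
$\beta$-H\"older with constant $1$. Denote by $N_\E(\varepsilon)$ the least $N$
such that every $f\in B^s$ is within $\varepsilon$, in the uniform norm, of a
network of size at most $N$. Logarithms are to base $2$.

\begin{theorem}\label{thm:rate}
Let $\E$ be a finite universal dictionary of piecewise smooth functions.
Suppose that some member has a non-integer derivative at some point. Then, for
all $n\ge1$ and $s>0$,
\[
N_\E(\varepsilon)\asymp\frac{\varepsilon^{-n/s}}{\log(1/\varepsilon)}
\qquad(\varepsilon\to0),
\]
with constants depending only on $\E$, $n$ and $s$.
\end{theorem}

We first show that precise arithmetic costs little. Call a function
$f:\R\to\R$ \emph{cheap} if, for each fixed $R$, it can be approximated within
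$\varepsilon$ on $[-R,R]$ by networks of size polynomial in
$\log(1/\varepsilon)$. Members of $\E$ are cheap.

We will repeatedly use the following \emph{substitution rule}. Fix $R$ and
finitely many cheap, locally Lipschitz functions. Consider a program of length
$M$ over these functions whose inputs and values all stay in $[-R,R]$ on a
given set of inputs. Then, on that set, its values can be computed within
$\varepsilon<1$ by a program over $\E$ of length polynomial in
$M+\log(1/\varepsilon)$. Indeed, let $L\ge2$ be a Lipschitz constant of the
functions on $[-R-1,R+1]$, and approximate each of them there within
$\eta=\varepsilon L^{-M}$. The largest error $E_i$ in the first $i$ steps
satisfies $E_{i+1}\le LE_i+\eta$, so $E_M\le\varepsilon$.

\begin{lemma}\label{lem:cheap}
Under the hypotheses of Theorem~\ref{thm:rate}, every affine function and the
function $t_+$ are cheap.
\end{lemma}

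\begin{proof}
The members are not all nondecreasing. So there are $\phi_1,\phi_2\in\E$ and
points $c_1,c_2$, near which they are respectively $C^3$, such that
$\mu=\phi_1'(c_1)<0$ and $\lambda=\phi_2'(c_2)\notin\Z$. Choose nonnegative
integers $i,j,m$ with $-1<i\mu+j\lambda+m<0$. One can take $i=1$, $j=0$ if
$\mu\notin\Z$, and $j=1$ with $i$ large otherwise. Put
\[
g(t)=i\,\phi_1(t+c_1)+j\,\phi_2(t+c_2)+mt+c_3,
\]
with $c_3$ chosen so that $g(0)=0$. By Lemma~\ref{lem:constants}, an
arbitrarily small change of $c_1,c_2,c_3$ turns $g$ into a network over $\E$.
After this change $g$ still has a zero $e_*$ with $-1<g'(e_*)<0$. Hence there
are $q<1$ and $\delta>0$ such that
\[
|e+2g(e)-e_*|\le q|e-e_*|\qquad(|e-e_*|<\delta).
\]

Fix $R$. By universality, some network $y_0$ satisfies
$|t+2y_0(t)-e_*|<\delta$ on $[-R,R]$. The networks
\[
y_{\ell+1}=y_\ell+g(t+2y_\ell)
\]
have size $O(\ell+1)$ and converge geometrically on $[-R,R]$ to
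$\alpha(t)=(e_*-t)/2$. So $\alpha$ is cheap. By the substitution rule, so are
$-t/2=\alpha(t+2\alpha(0))$, $-t$ and $t/2$. Binary expansion and Horner's
scheme now show that multiplication by any fixed real number is cheap. Applying
this to a nonzero constant network gives all constants, and hence all affine
functions.

If all members are piecewise affine, then by (U1) some member $\sigma$ has a
corner at a point $c$. For a small fixed $h>0$, the function $t_+$ is a linear
combination of $\sigma(c+ht)$, $t$ and $1$ on $[-R,R]$. So it is cheap.

Otherwise some member $\sigma$ is $C^3$ near a point $c$ with
$\sigma''(c)\ne0$. On $[-R,R]$,
\[
\frac{4^\ell}{\sigma''(c)}
\bigl(\sigma(c+2^{-\ell}t)+\sigma(c-2^{-\ell}t)-2\sigma(c)\bigr)
=t^2+O(2^{-\ell}).
\]
By repeated halving and doubling, the left side is computed in $O(\ell)$ steps
with bounded values. So $t^2$ is cheap, and polarization gives products. For
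$|t|\le1$, use the Newton--Schulz iteration
\[
p_0=t,\qquad p_{\ell+1}=p_\ell(3-p_\ell^2)/2.
\]
The numbers $p_\ell$ have the sign of $t$, and $|p_\ell|\le|p_{\ell+1}|\le1$.
While $|p_\ell|\le1/2$, each step multiplies $|p_\ell|$ by at least $11/8$.
Afterwards each step multiplies $1-|p_\ell|$ by at most $5/8$. Treating
$|t|\le\varepsilon$ and $|t|>\varepsilon$ separately, we see that $tp_\ell$ is
within $\varepsilon$ of $|t|$ on $[-1,1]$ after $O(\log(1/\varepsilon))$ steps.
After rescaling, this shows that $|t|$ and $t_+=(t+|t|)/2$ are cheap.
\end{proof}

The rest of the argument combines known tools: a coding of smooth functions in
the manner of Kolmogorov and Tikhomirov \cite{KolmogorovTikhomirov1959}, a
median over shifted grids as in \cite{Lu2021}, and Lupanov's theorem
\cite{Lupanov1958}. The latter implies that every Boolean function of $m$
variables is computed by a circuit of $O(2^m/m)$ NAND gates.

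\begin{proof}[Proof of Theorem~\ref{thm:rate}]
There are $2^{O(N\log N)}$ programs over $\E$ of length at most $N$. Every
$\varepsilon$-net for $B^s$ has at least $2^{c\varepsilon^{-n/s}}$ elements,
with $c>0$, when $\varepsilon$ is small \cite{KolmogorovTikhomirov1959}. This
gives the lower bound.

For the upper bound, let $f\in B^s$ and $J\ge1$. It suffices to construct a
network of size $O(2^{nJ}/J)$ with error $O(2^{-sJ})$. All implied constants
are independent of $f$ and $J$. Put $p=\lceil s\rceil J$.

\medskip
\emph{Step 1: a Boolean circuit.}
For each dyadic cube $Q\subset[0,1]^n$ of side $2^{-j}$, $0\le j\le J$, with
lowest corner $x_Q$ and parent $Q'$, define
\[
P_Q(x)=P_{Q'}(x)+2^{-\lceil js\rceil}\sum_{|\gamma|\le k}
c_{Q,\gamma}\bigl(2^j(x-x_Q)\bigr)^\gamma,
\]
where $P_{Q'}=0$ for $j=0$. Here the $c_{Q,\gamma}$ are integers nearest to the
real coefficients that would make $P_Q$ the Taylor polynomial of $f$ of degree
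$k$ at $x_Q$. Then $|f-P_Q|=O(2^{-js})$ on $Q$. Consequently
$|P_Q-P_{Q'}|=O(2^{-js})$ on $Q$, and equivalence of norms on polynomials of
degree at most $k$ gives $c_{Q,\gamma}=O(1)$.

Let $\tilde x\in[0,1)^n$ have $p$ binary digits in each coordinate. The
coefficients of the half-open cube of side $2^{-j}$ containing $\tilde x$ are
described by $O(1)$ Boolean functions of $nj$ digits. By Lupanov's theorem, all
levels together need
\[
O\Bigl(\sum_{j=1}^J2^{nj}/j\Bigr)=O(2^{nJ}/J)
\]
gates. For the smallest of these cubes $Q$, the value $P_Q(\tilde x)$ is a
bounded dyadic rational with $O(J)$ digits. Ordinary binary arithmetic computes
it from the coefficients with a number of gates polynomial in $J$. We thus have
a NAND circuit of size $O(2^{nJ}/J)$ that outputs the digits of
$C_0+f(\tilde x)+O(2^{-sJ})$. Here $C_0$ is a fixed integer that makes the
result positive.

\medskip
\emph{Step 2: simulation of the circuit.}
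Let $\chi(u)=2\bigl((u-1/4)_+-(u-3/4)_+\bigr)$ and $I=[-1/4,5/4]$. By
universality, there is a fixed network $\nu$ with
\[
\bigl|\nu(u,v)-\bigl(1-\chi(u)\chi(v)\bigr)\bigr|\le1/4\qquad(u,v\in I).
\]
It maps $I^2$ into $I$. If $u$ and $v$ are within $1/4$ of two bits, then
$\nu(u,v)$ is within $1/4$ of their NAND. Replacing every gate by $\nu$
therefore simulates the circuit with size $O(2^{nJ}/J)$, and errors do not
accumulate.

\medskip
\emph{Step 3: extraction of digits.}
Fix an integer $\ell$ with $2^\ell>2n$, and put
\[
\eta=2^{-p-\ell},\qquad
\theta(z)=\eta^{-1}\bigl((z-1/2+\eta)_+-(z-1/2)_+\bigr)\in[0,1].
\]
For $0\le z<1+2^{-p}$, define
\[
z_0=z,\qquad b_{i+1}=\theta(z_i),\qquad z_{i+1}=2z_i-b_{i+1}\qquad(0\le i<p).
\]
By induction, $-2^i\eta\le z_i\le1+2^{i-p}$. So this is a program over
$\{1,-t,t/2,t_+\}$ of length $O(p^2)$ with bounded values. Call $z$ \emph{bad}
if it lies in an interval $(m2^{-p}-\eta,m2^{-p})$ with $m\in\Z$. If $z$ is not
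bad, induction shows that no $z_i$ with $i<p$ lies in $(1/2-\eta,1/2)$. Then
$b_1,\dots,b_p$ are the first binary digits of $z$ if $z<1$, and they all equal
$1$ if $z\ge1$.

Given $x\in[0,1]^n$, apply this program to the coordinates of the $2n+1$ points
\[
x+i\eta(1,\dots,1),\qquad i=0,\dots,2n.
\]
Each coordinate is bad for at most one $i$. Hence at least $n+1$ of the points
yield the exact digits of some $\tilde x$ with
$\|\tilde x-x\|_\infty\le2^{-p}$. For these, $|f(\tilde x)-f(x)|=O(2^{-sJ})$ by
the choice of $p$. By Lemma~\ref{lem:cheap} and the substitution rule, all the
numbers $b_i$ can be computed within $1/4$ over $\E$, with size polynomial in
$J$. We feed the results to $2n+1$ copies of the simulated circuit.

\medskip
\emph{Step 4: the output.}
All outputs of these copies lie in $I$. Apply $\chi$ to each of them, form for
each copy the number with these binary digits, and subtract $C_0$. At least
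$n+1$ of the $2n+1$ results are within $O(2^{-sJ})$ of $f(x)$, and so is their
median. Since $\max(u,v)=u+(v-u)_+$, this stage, including the median, is a
program over $\{1,-t,t/2,t_+\}$ of length polynomial in $J$ with bounded
values. The substitution rule implements it within $2^{-sJ}$ with size
polynomial in $J$. The total size is $O(2^{nJ}/J)$, as required.
\end{proof}

\textbf{Remark.} The hypothesis on a non-integer derivative cannot be dropped.
For irrational $\xi$, the dictionary $\{0,1,\xi,t,-t,t_+\}$ is universal by
Theorem~\ref{thm:signed}. A network $F$ of size at most $N$ has $F(0)=i+j\xi$
with integers $i,j$ and $|j|\le2^N$. If $|\xi-p/q|\le2^{-N}/(4q)$, then $F(0)$
differs from the constant $1/(2q)$ by at least $1/(4q)$. For a suitable
Liouville number $\xi$, the quantity $N_\E(\varepsilon)$ therefore exceeds any
prescribed function of $\varepsilon$ along a sequence $\varepsilon\to0$.

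\medskip

We do not know whether tameness can be removed from Theorems~\ref{thm:main}
and~\ref{thm:signed}. For dictionaries containing $-t$, the question remains
only when every non-affine member is neither monotone nor Lipschitz on any
interval. By Theorem~\ref{thm:test}, it comes down to whether such functions
always yield the inequality \eqref{eq:test} when (a), (b) and (c) fail. It
would also be interesting to express (U4) directly in terms of the members of a
general dictionary.

\begin{thebibliography}{99}

\bibitem{Beknazaryan2022}
A. Beknazaryan, Function approximation and nonparametric regression with binary
and ternary ReLU networks, arXiv:2206.13280.

\bibitem{deLeeuwKatznelson1963}
K. de Leeuw and Y. Katznelson, Functions that operate on non-self-adjoint
algebras, \emph{J. Analyse Math.} \textbf{11} (1963), 207--219.

\bibitem{Ferguson1980}
Le Baron O. Ferguson, \emph{Approximation by Polynomials with Integral
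Coefficients}, American Mathematical Society, Providence, RI, 1980.

\bibitem{Gashkov1986}
S. B. Gashkov, Complexity of approximate realization of certain classes of
functions of several variables by means of schemes and formulas in certain
bases consisting of continuous functions, \emph{Vestnik Moskov. Univ. Ser. 1
Mat. Mekh.} (1986), no.~3, 48--57.

\bibitem{Gashkov1988}
S. B. Gashkov, Complexity of approximate realization of functions, satisfying
the Lipschitz condition, by schemes in continuous bases, \emph{Math. Notes}
\textbf{43} (1988), 312--320.

\bibitem{GunturkLi2021}
C. S. G\"unt\"urk and W. Li, Approximation of functions with one-bit neural
networks, arXiv:2112.09181.

\bibitem{Ismailov2026a}
V. E. Ismailov, Necessary and sufficient conditions for universality of
Kolmogorov--Arnold networks, arXiv:2604.23765.

\bibitem{Ismailov2026b}
V. E. Ismailov, Two fixed functions can approximate any continuous function
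using only addition and composition, arXiv:2605.26550.

\bibitem{KidgerLyons2020}
P. Kidger and T. Lyons, Universal approximation with deep narrow networks,
\emph{Proceedings of the 33rd Conference on Learning Theory}, 2020.

\bibitem{Kolmogorov1957}
A. N. Kolmogorov, On the representation of continuous functions of many
variables by superposition of continuous functions of one variable and
addition, \emph{Dokl. Akad. Nauk SSSR} \textbf{114} (1957), 953--956.

\bibitem{KolmogorovTikhomirov1959}
A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk}
\textbf{14} (1959), no.~2, 3--86.

\bibitem{Kratsios2026}
A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. S\'aez de Oc\'ariz
Borde, Algorithmic foundations of deep learning: complexity-theoretic rates and
a characterization of universal approximation, arXiv:2606.26705.

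\bibitem{Leshno1993}
M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward
networks with a nonpolynomial activation function can approximate any function,
\emph{Neural Networks} \textbf{6} (1993), 861--867.

\bibitem{Liu2024}
Z. Liu, Y. Wang, S. Vaidya, F. Ruehle, J. Halverson, M. Solja\v{c}i\'c,
T. Y. Hou and M. Tegmark, KAN: Kolmogorov--Arnold networks, arXiv:2404.19756.

\bibitem{Lu2021}
J. Lu, Z. Shen, H. Yang and S. Zhang, Deep network approximation for smooth
functions, \emph{SIAM J. Math. Anal.} \textbf{53} (2021), 5465--5506.

\bibitem{Lupanov1958}
O. B. Lupanov, A method of circuit synthesis, \emph{Izv. VUZ Radiofiz.}
\textbf{1} (1958), 120--140.

\bibitem{Park2024}
Y. Park, S. Park and G. Hwang, On expressive power of quantized neural networks
under fixed-point arithmetic, arXiv:2409.00297.

\bibitem{Szendrei2024}
\'A. Szendrei, Ivo G. Rosenberg's work on maximal clones and minimal clones,
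arXiv:2406.15184.

\end{thebibliography}

\end{document}
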